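\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand\eps{\varepsilon}
\newcommand\pr{\mathbb P}
\newcommand\ex{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\vp{\boldsymbol p}
\newcommand\vS{\boldsymbol S}
\newcommand\vY{\boldsymbol Y}
\newcommand\vR{\boldsymbol R}
\newcommand\KL[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand\err{\mathrm{err}}
\newcommand\Ex{\mathrm{Ex}}
\newcommand\Gsc{\mathbf G_{\mathrm{sc}}}
\newcommand\Gcat{\mathbf G_{\mathrm{cat}}}
\newcommand\SPEX{\texttt{SPEX}}
\newcommand\SPARC{\texttt{SPARC}}
\newcommand\RANK{\texttt{RANK}}
\newcommand\VOTE{\texttt{VOTE}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
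\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cT{\mathcal T}

\begin{document}

\title{Reliable and robust noisy group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-adaptive group testing with $k=\lceil n^\theta\rceil$ infected individuals and noisy test results. The \SPEX\ algorithm of Coja-Oghlan et al.\ finds the infected set with probability $1-o(1)$ if all tests err independently at precisely known rates. We strengthen this theorem in two ways. First, for every noisy channel we find the asymptotically optimal number of tests, over all designs, for error probability $\delta\le n^{-\Omega(1)}$, both when $\ln(1/\delta)\ll k$ and when $\ln(1/\delta)\gg k\ln n$. The two ranges have different constants, and both are attained efficiently. Second, we give a polynomial time algorithm that needs only upper bounds on the error rates. The true rates may depend adversarially on the test, the design and the infected set. For symmetric bounds, and whenever both bounds are at most $5\%$, this costs no additional tests asymptotically. In general it costs a factor below $1.89$.
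\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In group testing we search a large population for a few infected individuals by testing pooled samples~\cite{AJS}. Throughout, the population $V$ has size $n$, and the infected set $\vS$ is a uniformly random subset of known size $k=\lceil n^\theta\rceil$, where $0<\theta<1$. A \emph{test design} is a bipartite graph $G$ between $V$ and a set of $m$ tests, fixed before any result is seen. We write $\partial$ for neighbourhoods in $G$. The \emph{actual} result of a test $a$ is $1$ if $\partial a$ meets $\vS$ and $0$ otherwise. A test with actual result $i$ \emph{displays} $\vY_a=j$ with probability $p_{ij}$, independently of all other tests. We assume that the channel $\vp=(p_{ij})$ is noisy but not useless:
\[0<p_{01}+p_{10}<1.\]
Let $\err(G)$ be the least probability with which an estimator, efficient or not, fails to recover $\vS$ from $\vY$.

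The best known algorithmic result is due to Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch~\cite[Theorem~1.3]{spex}. For an explicit $m_{\SPEX}=\Theta(k\ln n)$, their algorithm \SPEX\ recovers $\vS$ from $(1+\eps)m_{\SPEX}$ tests with probability at least $1-\eps$. This leaves two questions.

The first is the price of confidence: how many tests does it take to bring the error probability down to a prescribed $\delta$? The second concerns the noise model. In practice one knows bounds on the error rates rather than their values, and the rates vary from pool to pool. One might expect that better tests can only help. However, if $p_{10}>0$ and the tests happen to be flawless, then the first phase of \SPEX, called \SPARC, rejects every infected individual outside its small seed set, because that individual has too many positive tests. Can the same number of tests be achieved without this fragility?

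\subsection{Exact recovery with a prescribed error probability}
Let $h$ be the binary entropy function in nats. For $u,\lambda\in[0,1]$ define
\begin{align*}
I(u)&=h(up_{01}+(1-u)p_{11})-uh(p_{01})-(1-u)h(p_{11}),\\
\beta(\lambda)&=\sum_{j:\,p_{0j}p_{1j}>0}p_{0j}^\lambda\,p_{1j}^{1-\lambda},\qquad g(u,\lambda)=-\ln(1-u+u\beta(\lambda)).
\end{align*}
Here $u$ stands for the probability that a test is actually negative, so that $I(u)$ is the information that the test provides. The target error probability $\delta\in(0,1)$ enters through
\[T(\lambda)=(1-\lambda)\ln k+\lambda\ln n+\max\{\lambda,1-\lambda\}\ln(1/\delta).\]
Set
\begin{equation}\label{eq_m}
\rho(u)=\max_{0\le\lambda\le1}\frac{g(u,\lambda)}{T(\lambda)},\qquad\psi(u)=\rho(u)\ln\frac1u,\qquad
m_\delta=k\inf_{0<u<1}\max\left\{\frac{\ln(n/k)}{I(u)},\frac1{\psi(u)}\right\}.
\end{equation}
Then $m_\delta=\Theta(k\ln(n/\delta))$. In all our theorems $\vp$, $\theta$ and $\eps\in(0,1)$ are fixed, $\delta=\delta(n)$ is a sequence, and $n$ is sufficiently large.

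\begin{theorem}\label{thm_alg}
If $\ln(1/\delta)=o(k)$, then there are a randomised design $\Gsc$ with at most $(1+\eps)m_\delta$ tests and a deterministic polynomial time algorithm \RANK\ such that
\[\pr[\RANK(\Gsc,\vY)=\vS]\ge1-\delta.\]
\end{theorem}

For $\ln(1/\delta)=o(\ln n)$ we have $m_\delta\sim m_{\SPEX}$ (Appendix~\ref{app_spex}). Thus, on a noisy channel, the case of constant $\delta$ is \cite[Theorem~1.3]{spex}.

\subsection{Semi-random noise}
A \emph{correction} of $\vY$ is any vector obtained by replacing some of the displayed results by the actual ones. We ask for an algorithm that succeeds on all corrections simultaneously.

Such an algorithm copes with every noise process of the following kind. Given the design, the infected set and the earlier results, each actually negative test errs with probability \emph{at most} $p_{01}$, and each actually positive test with probability \emph{at most} $p_{10}$. Indeed, if we generate such a process and $\vY$ from the same uniform random variables, then the process is a correction of $\vY$. This covers unknown, unequal and correlated error rates, as well as rates that depend on the composition of the pool. Let
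\[\chi=\chi(\vp)=\max\left\{1,\ \max_{1/e\le u\le1-1/e}\ \max_{0\le\lambda\le1}\frac{g(u,\lambda)\ln(1/u)}{I(u)}\right\}.\]

\begin{theorem}\label{thm_robust}
If $\ln(1/\delta)=o(k)$, then there are a randomised design $\Gcat$ with at most $(1+\eps)\chi m_\delta$ tests and a deterministic polynomial time algorithm \VOTE\ such that
\[\pr[\VOTE(\Gcat,\tilde Y)=\vS\text{ for every correction $\tilde Y$ of }\vY]\ge1-\delta.\]
We have $\chi=1$ if $p_{01}=p_{10}$, if $p_{10}=0$, or if $\max\{p_{01},p_{10}\}\le0.05$. For every channel, $\chi\le e\ln2<1.89$.
\end{theorem}

In particular, if $\chi=1$ then $(1+\eps)m_{\SPEX}$ tests still suffice under semi-random noise. The constant factor in the running time of \VOTE\ is large, and we make no claim of practicality.

\subsection{Lower bound for arbitrary designs}
Once $\delta$ is polynomially small, no design can beat $m_\delta$.

\begin{theorem}\label{thm_lower}
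Suppose that $\ln(1/\delta)=o(k)$ and that $\delta\le n^{-\eta}$ for a fixed $\eta>0$. Then every design $G$ with at most $(1-\eps)m_\delta$ tests satisfies $\err(G)>\delta$.
\end{theorem}

The same follows for randomised designs by averaging. Hence in this range Theorem~\ref{thm_alg} is optimal, and so is Theorem~\ref{thm_robust} whenever $\chi=1$. We also obtain the error exponent of noisy group testing at every rate below capacity.

\begin{corollary}\label{cor_exp}
Let $c>1/\max_uI(u)$. The minimum of $\err(G)$ over all designs with at most $ck\ln(n/k)$ tests equals $n^{-E(c)+o(1)}$, where
\[E(c)=\sup_{d>0:\ cI(e^{-d})>1}\ \max_{0\le\lambda\le1}\frac{\big(c(1-\theta)d\,g(e^{-d},\lambda)-\theta-\lambda(1-\theta)\big)_+}{\max\{\lambda,1-\lambda\}}.\]
\end{corollary}

\subsection{Very small error probabilities}
The function $g(u,\cdot)$ is concave and non-negative. So $g(u,\lambda)/\max\{\lambda,1-\lambda\}$ is largest at $\lambda=1/2$, and for $\ln(1/\delta)\gg\ln n$ we obtain
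\begin{equation}\label{eq_mid}
m_\delta\sim\frac{k\ln(1/\delta)}{2\phi},\qquad\text{where }\phi=\max_{d>0}d\,g(e^{-d},1/2).
\end{equation}
This does not remain the optimal number of tests as $\delta$ decreases further. Let $b=-\ln\beta(1/2)$.

\begin{theorem}\label{thm_tiny}
Suppose that $\ln(1/\delta)/(k\ln n)\to\infty$, and let $m'_\delta=ek\ln(1/\delta)/(2b)$. There is a design with $m\le(1+\eps)m'_\delta$ tests on which \RANK\ runs in time polynomial in $n$ and $m$ and fails with probability at most $\delta$. Every design $G$ with at most $(1-\eps)m'_\delta$ tests satisfies $\err(G)>\delta$.
\end{theorem}

Jensen's inequality gives $g(u,1/2)<ub$ for $0<u<1$, and hence $\phi<b/e$. So the constant is strictly smaller than in \eqref{eq_mid}. We do not determine it when $\ln(1/\delta)$ has order between $k$ and $k\ln n$.

\subsection{Examples}
On the binary symmetric channel with $\delta\le k/n$, the value $\lambda=1/2$ both maximises $g$ and minimises $T$. Since $\chi=1$, the first term in \eqref{eq_m} is then irrelevant, and $m_\delta=k\ln(kn/\delta)/(2\phi)$. At $1\%$ noise this is about $1.40\,k\ln(kn/\delta)$, whereas $m'_\delta\approx0.84\,k\ln(1/\delta)$.

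On the $Z$-channel $p_{01}=0$ we have $\beta(\lambda)=p_{10}^{1-\lambda}$. Here $\chi$ can exceed one: as $p_{11}\to0$, the ratio in its definition tends to about $1.27$ at $u=1/e$, $\lambda=0$. We do not know whether efficient algorithms must lose anything on such channels.

\subsection{Related work}
Chan, Che, Jaggi and Saligrama~\cite{CCJS} obtained polynomially small error probabilities under symmetric noise, with non-optimal constants. Bay, Price and Scarlett~\cite{BPS} singled out the dependence on the error probability as an open problem in the noiseless setting. With noise, the algorithms of~\cite{GJLR} were superseded by \SPEX. Chen and Scarlett~\cite{CS} found the same threshold independently for symmetric noise. The lower bounds of~\cite{CS,spex} that match $m_{\SPEX}$ apply to designs of (near-)constant column weight and do not address the decay of the error probability.

Our algorithms follow the plan of~\cite{opt,spex}: recover $\vS$ approximately, then clean up using expansion. The spatially coupled design is a variant of theirs, and its first phase resembles separate decoding~\cite{SC18}. We change the clean-up from thresholding to ranking, and analyse it with a device of Gallager~\cite{Gallager}. Adversaries that may only help go back to~\cite{BS,FK}, and it is well known that maximum likelihood withstands them. To obtain an efficient algorithm we use concatenation~\cite{Forney}, which entered group testing with~\cite{KS}; see~\cite{GW} for a recent order-optimal scheme for noisy tests. The split by overlap in Section~\ref{sec_inner} is as in~\cite{SC16}.

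Lower bounds via correlation inequalities and averaging over individuals originate with Aldridge~\cite{Aldridge} and were developed in~\cite{opt}. Closest to our argument is that of Hintze, Krieg, Scheftelowitsch and Zhu~\cite{HKSZ}, who settle the noisy problem for $k=\Theta(n)$. We borrow their pruning of the design and their use of exponential moments. They go on to select many individuals with disjoint neighbourhoods. For $k=n^\theta$ this would lose a power of $n$, and Lemmas~\ref{lem_few} and~\ref{lem_two} take its place. Theorem~\ref{thm_tiny} is an analogue of the zero-rate exponent of channel coding~\cite{SGB}.

\subsection{Organisation}
Section~\ref{sec_over} describes the algorithms and reduces Theorems~\ref{thm_alg}--\ref{thm_lower} to a few propositions. These are proved in Sections~\ref{sec_rank}--\ref{sec_lower}. Section~\ref{sec_tiny} contains the proof of Theorem~\ref{thm_tiny}, and the appendices contain the calculus.

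\subsection{Preliminaries}
Let $P_i$ be the law of the displayed result given the actual result $i$, and let $Q_\nu=e^{-\nu}P_0+(1-e^{-\nu})P_1$. In Kullback--Leibler divergences we identify a number with the Bernoulli law of that mean. We generate the noise by drawing independent bits $\vY_a^0\sim P_0$ and $\vY_a^1\sim P_1$ for each test, which displays $\vY_a^i$ if its actual result is $i$. A test $a\in\partial x$ is \emph{untainted} for $x$ if $\partial a\setminus\{x\}$ contains no infected individual.

Besides the Chernoff bound, Fano's inequality and the minimax theorem, we use the following.
\begin{itemize}
\item McDiarmid's inequality~\cite{McD}: a function of $M$ independent variables, each of which affects it by $O(1)$, deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2/M)}$.
\item Among $M$ independent events of probability at most $\pi$, at least $j$ occur with probability at most
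\begin{equation}\label{eq_tail}(eM\pi/j)^j.\end{equation}
\item Let a random set contain its elements independently. Any two increasing functions of it, or any two decreasing ones, have non-negative covariance (Harris~\cite{Harris}). The probability that increasing events $E_1,\dots,E_j$ are forced by pairwise disjoint subsets of it is at most $\prod_i\pr[E_i]$ (the BK inequality~\cite{BK}).
\end{itemize}
The next lemma is proved in Appendix~\ref{app_calc}.

\begin{lemma}\label{lem_calc}
\begin{enumerate}
\item[(i)] The function $\nu\mapsto e^\nu\KL{P_1}{Q_\nu}$ is non-increasing, and its integral over $[0,d]$ equals $e^dI(e^{-d})$.
\item[(ii)] The function $\psi$ is concave on $(0,1]$.
\item[(iii)] The infimum in \eqref{eq_m} is attained in $[1/e,1-1/e]$.
\item[(iv)] The assertions about $\chi$ in Theorem~\ref{thm_robust} hold.
\end{enumerate}
\end{lemma}

\section{Overview}\label{sec_over}

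Both algorithms first compute a set close to $\vS$ and then run the same clean-up phase. The first step will fail with probability $o(\delta)$, so it is the clean-up that determines the error probability. We begin there.

\subsection{Cleaning up by ranking}
A \emph{weight} is a map $\omega:\{0,1\}\to\mathbb Q$ with $\omega(0)<\omega(1)$. We write $\|\omega\|$ for its maximum modulus.

\begin{fact}\label{fact_w}
\begin{enumerate}
\item[(i)] If $\nu\ge0$ and $J<\KL{P_1}{Q_\nu}$, then some weight satisfies $\ex_{P_1}\omega\ge J$ and $\ex_{Q_\nu}e^\omega\le1$.
\item[(ii)] If $0<\lambda<1$ and $\beta'>\beta(\lambda)$, then some weight satisfies $\ex_{P_1}e^{-\lambda\omega}\le\beta'$ and $\ex_{P_0}e^{(1-\lambda)\omega}\le\beta'$.
\end{enumerate}
\end{fact}
\begin{proof}
Truncate $\ln(P_1/Q_\nu)$, respectively $\ln(P_1/P_0)$, to $[-M,M]$ for a large $M$. In (i) subtract a small constant. Then round.
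\end{proof}

Consider a design in which every individual joins at most $\Delta$ tests, and let $S$ be the infected set. The \emph{score} of $x$ relative to $\tau\subseteq V$ is
\begin{equation}\label{eq_score}
L_x(\tau)=\sum_{a\in\partial x}\one\{\partial a\cap\tau\subseteq\{x\}\}\,\omega(\vY_a).
\end{equation}
The \emph{clean-up phase} repeats the following step $\lceil\log_2n\rceil+1$ times: replace $\tau$ by the $k$ individuals with the largest scores $L_x(\tau)$, breaking ties in any fixed way.

For $D\subseteq V$ let $\Ex_\zeta(D)$ be the set of all $x$ such that at least $\zeta\Delta$ tests $a\in\partial x$ meet $D\setminus\{x\}$. Then
\begin{equation}\label{eq_lip}
|L_x(\tau)-L_x(\tau')|<\zeta\|\omega\|\Delta\qquad\text{for }x\notin\Ex_\zeta(\tau\triangle\tau').
\end{equation}
The design is a \emph{$(\zeta,r)$-expander} if $|\Ex_\zeta(D)|\le|D|/4$ whenever $|D|\le r$. The scores are \emph{$\gamma$-separated} if $L_v(S)\ge L_w(S)+2\gamma\Delta$ for all $v\in S$ and $w\notin S$.

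\begin{lemma}\label{lem_clean}
Suppose that $|S|=k$, that the scores are $\gamma$-separated and that the design is a $(\gamma/\|\omega\|,r)$-expander. Then the clean-up phase turns any $\tau$ with $|\tau\triangle S|\le r$ into $S$.
\end{lemma}
\begin{proof}
Let $X=\Ex_{\gamma/\|\omega\|}(\tau\triangle S)$ and let $\tau'$ be the next iterate. By \eqref{eq_lip}, outside $X$ every infected individual outranks every healthy one. Hence $S\setminus\tau'\subseteq X$ or $\tau'\setminus S\subseteq X$. These two sets have equal size, so $|\tau'\triangle S|\le2|X|\le|\tau\triangle S|/2$.
\end{proof}

\begin{proposition}\label{prop_exp}
Let $k\to\infty$ and $\Delta=\Omega(\ln n)$. Suppose that each individual obtains its tests through $\Delta$ draws, all independent. Suppose also that, given all other draws, a draw hits a test already drawn by one of $j$ specified individuals with probability $O(j/k)$. Then for any $\zeta,C>0$ there is $\eps_0>0$ such that the design is a $(\zeta,\eps_0k)$-expander with probability at least $1-e^{-C\Delta}$.
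\end{proposition}

Separation fails only if a low-scoring infected individual and a high-scoring healthy one occur together. To exploit this, fix $S$ and $\lambda\in(0,1)$. We say that $\mathbf M(\Lambda)$ \emph{holds on} an event $\cT$ if there is a $\sigma$-algebra $\cG$ that determines $\cT$ and all $L_v(S)$ with $v\in S$, such that
\[\ex\big[\one_\cT e^{-\lambda L_v(S)}\big]\le e^{-\Lambda}\quad(v\in S),\qquad\one_\cT\,\ex\big[e^{(1-\lambda)L_w(S)}\mid\cG\big]\le e^{-\Lambda}\quad(w\notin S).\]

\begin{proposition}\label{prop_sep}
Let $|S|=k$ and $\Delta\to\infty$. If $\mathbf M(T(\lambda)+\gamma\Delta)$ holds on $\cT$, then the probability that $\cT$ occurs and the scores are not $\gamma$-separated is $o(\delta)$.
\end{proposition}

\subsection{Spatial coupling}
The design $\Gsc=\Gsc(n,k,d,s,\Delta)$ depends on constants $d>0$ and $s\in\mathbb N$ and on a multiple $\Delta$ of $s$. Split $V$ evenly into $\ell=s^2$ compartments $V[1],\dots,V[\ell]$. Create compartments $F[1],\dots,F[\ell+s-1]$ of $\lceil k\Delta/(d\ell)\rceil$ tests each. Every $x\in V[i]$ makes $\Delta/s$ independent uniform draws from each of $F[i],\dots,F[i+s-1]$ and joins the tests drawn; repetitions are ignored. There are at most $(1+1/s+o(1))k\Delta/d$ tests. For $s=1$ there is a single compartment of $\lceil k\Delta/d\rceil$ tests.

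The first phase of \RANK\ diagnoses $V[1],V[2],\dots$ in turn. Each compartment of individuals that uses $F[j]$ puts a \emph{load} of $d/s$ on it. For $i\le j<i+s$ let $\kappa_{ij}$ be the load on $F[j]$ from the compartments before $V[i]$, and let $\nu_{ij}$ be the load from the others. With $r=j-i+1$ we have
\begin{equation}\label{eq_load}
\kappa_{ij}\le d(s-r)/s,\qquad 0<\nu_{ij}\le dr/s.
\end{equation}
By Lemma~\ref{lem_calc}(i),
\[J_s=\frac1s\sum_{r=1}^se^{-d(s-r)/s}\KL{P_1}{Q_{dr/s}}\longrightarrow\frac{I(e^{-d})}d\qquad(s\to\infty).\]
Given $\gamma>0$, take a weight $\omega_{ij}$ from Fact~\ref{fact_w}(i) for $\nu=\nu_{ij}$ and $J=\KL{P_1}{Q_{\nu_{ij}}}-\gamma$. The algorithm is as follows.
\begin{enumerate}
\item Start with $\tau=\emptyset$. For $i=1,\dots,\ell$, compute $L_x(\tau)$ for all $x\in V[i]$, using the weight $\omega_{ij}$ on $F[j]$. Then add to $\tau$ those $x$ whose score is at least $(J_s-4\gamma)\Delta$.
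\item Run the clean-up phase with the weight $\omega$ from Proposition~\ref{prop_mgf} below.
\end{enumerate}

Call $S\subseteq V$ \emph{$\xi$-balanced} if $\big||S\cap V[i]|-k/\ell\big|\le\xi k/\ell$ for all $i$. In the next two propositions the infected set is a fixed $\xi$-balanced set $S$, where $\xi>0$ is a sufficiently small constant. They require only that $k\to\infty$ and $\Delta=\Omega(\ln n)$, and not that $k=\lceil n^\theta\rceil$.

\begin{proposition}\label{prop_first}
Suppose that $(J_s-7\gamma)\Delta\ge\ln(n/k)$. For any fixed $\eps_1,C>0$, Step~1 yields $|\tau\triangle S|\le\eps_1k$ with probability at least $1-2e^{-C\Delta}$.
\end{proposition}

\begin{proposition}\label{prop_mgf}
For any $\lambda\in(0,1)$ and $\gamma>0$ there is a weight $\omega$ such that $\mathbf M((g(e^{-d},\lambda)-2\gamma)\Delta)$ holds on an event of probability $1-e^{-\Omega(k\Delta)}$.
\end{proposition}

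\begin{proof}[Proof of Theorem~\ref{thm_alg}]
It suffices to use $(1+O(\eps))m_\delta$ tests. The function $T/\ln(n/\delta)$ is $1$-Lipschitz with values in $[\theta/2,1]$. By Lemma~\ref{lem_calc}(iii) and uniform continuity, there is therefore a finite set of pairs $(d,\lambda)$, with $e^{-d}\in[1/e,1-1/e]$ and $0<\lambda<1$, that contains for all $n$ and $\delta$ a pair satisfying
\begin{equation}\label{eq_pair}
\max\left\{\frac{\ln(n/k)}I,\frac{T(\lambda)}{dg}\right\}\le(1+\eps)\frac{m_\delta}k,\qquad\text{where }I=I(e^{-d}),\quad g=g(e^{-d},\lambda).
\end{equation}
So we may treat $d$ and $\lambda$ as constants. If $\gamma>0$ is small, then every $\Delta\ge(1+\eps)^2dm_\delta/k$ satisfies
\begin{equation}\label{eq_slack}
(I/d-10\gamma)\Delta\ge\ln(n/k),\qquad(g-10\gamma)\Delta\ge T(\lambda).
\end{equation}
Choose $s\ge1/\eps$ with $J_s\ge I/d-\gamma$, and take the least such $\Delta$ divisible by $s$. The number of tests is as required, and $\Delta=\Theta(\ln(n/\delta))$.

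The set $\vS$ is $\xi$-balanced with probability $1-e^{-\Omega(k)}=1-o(\delta)$. Condition on such a set. Apply Propositions~\ref{prop_exp}--\ref{prop_mgf} with $\zeta=\gamma/\|\omega\|$, a large $C$ and $\eps_1=\eps_0$. They show that the hypotheses of Lemma~\ref{lem_clean} hold after Step~1 with probability $1-o(\delta)$. The algorithm performs $O(n\Delta\ln n)$ arithmetic operations.
\end{proof}

\subsection{Concatenation}\label{sec_cat}
The clean-up phase tolerates corrections, because they can only increase $L_v(S)$ for $v\in S$ and decrease $L_w(S)$ for $w\notin S$. Step~1 of \RANK\ has no such monotonicity, since it treats undiagnosed individuals as noise. We therefore replace it by exhaustive search on subproblems of constant size.

Keep the abbreviations from \eqref{eq_pair}, and let $0<\gamma<I/(10d)$. For a large constant $N$ put
\[K=\lceil\ln^2N\rceil,\qquad\Delta_0=\left\lceil\frac{\ln N}{I/d-7\gamma}\right\rceil,\qquad B=\lceil k/K\rceil.\]
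The design $\Gcat$ has $R$ \emph{layers}. Each layer has $B$ \emph{buckets}, and each bucket has $N$ \emph{cells}. In every layer, every individual picks one of the $BN$ cells uniformly and independently. Each bucket carries an independent copy of the \emph{inner design} $\Gsc(N,K,d,1,\Delta_0)$, whose individuals are the cells of the bucket. An individual joins all the tests of its cells. Thus degrees are at most $\Delta=R\Delta_0$, and there are $RB\lceil K\Delta_0/d\rceil$ tests. A cell is \emph{occupied} if it contains an infected individual. Within a bucket, the occupied cells play the role of the infected set.

The inner decoder will make mistakes, but they are confined to a small set that the adversary cannot influence.

\begin{proposition}\label{prop_inner}
For any $\pi>0$ there is $\xi\in(0,\pi)$ such that for all large $N$ the inner design has a decoder with the following property. Let the set $S_0$ of occupied cells be fixed, with $\big||S_0|-K\big|\le\xi K$. Then with probability at least $1-1/N$ there is a set $U$ of at most $\pi K$ cells such that, for every correction, the output agrees with $S_0$ outside $U$.
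\end{proposition}

Let $\gamma'=\gamma d/I$, and fix $\pi$ with $(4\pi)^{\gamma'}\le1/4$. The algorithm \VOTE\ has three steps.
\begin{enumerate}
\item Run the decoder of Proposition~\ref{prop_inner} in every bucket. It is a table of constant size.
\item Let $\tau$ be the set of individuals whose cell is output in at least $(1-\gamma')R$ layers.
\item Run the clean-up phase on $\Gcat$ with the weight $\omega$ from Proposition~\ref{prop_mgf}.
\end{enumerate}

\begin{proposition}\label{prop_outer}
Let $N$ be large enough, and suppose that $(I/d-10\gamma)\Delta\ge\ln(n/k)$ and $\Delta=o(k)$. Fix any infected set $S$ of size $k$.
\begin{enumerate}
\item[(i)] For any fixed $\eps_1>0$, with probability $1-e^{-\Omega(k)}$, Step~2 yields $|\tau\triangle S|\le\eps_1k$ for every correction.
\item[(ii)] $\mathbf M((\min\{g,I/d\}-9\gamma)\Delta)$ holds on an event of probability $1-e^{-\Omega(k)}$.
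\end{enumerate}
\end{proposition}

The term $I/d$ in (ii) arises because an individual may share its cell with an infected one. It is the source of the factor $\chi$.

\begin{proof}[Proof of Theorem~\ref{thm_robust}]
Choose $d,\lambda$ as in \eqref{eq_pair}, and note that $\min\{g,I/d\}\ge g/\chi$. Hence, for small $\gamma$, every $\Delta\ge(1+\eps)^2\chi dm_\delta/k$ satisfies \eqref{eq_slack} with $\min\{g,I/d\}$ in place of $g$. Fix a large $N$ and take the least such $\Delta$ divisible by $\Delta_0$. Then there are $(1+O(\eps))\chi m_\delta$ tests, and $R=\Theta(\ln(n/\delta))$.

Apply Proposition~\ref{prop_exp} with buckets in place of tests and $R$ in place of $\Delta$. An individual that meets $D$ in fewer than $\zeta R$ buckets does so in fewer than $\zeta\Delta$ tests. So, for some $\eps_0>0$, $\Gcat$ is a $(\gamma/\|\omega\|,\eps_0k)$-expander with probability $1-o(\delta)$.

By Propositions~\ref{prop_sep} and~\ref{prop_outer}(ii), the scores are $\gamma$-separated with probability $1-o(\delta)$, and they remain so under every correction. Now apply Proposition~\ref{prop_outer}(i) with $\eps_1=\eps_0$, and then Lemma~\ref{lem_clean}. The assertions about $\chi$ are Lemma~\ref{lem_calc}(iv).
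\end{proof}

\subsection{The lower bound}
We look for an infected and a healthy individual whose exchange does not decrease the likelihood. If $\delta$ is superpolynomially small, a single well-chosen pair suffices. For polynomial $\delta$ we must collect the contributions of nearly $kn$ pairs, however the design correlates them.

\begin{proposition}\label{prop_poly}
Theorem~\ref{thm_lower} holds if $n^{-C}\le\delta\le n^{-\eta}$ for fixed $C,\eta>0$.
\end{proposition}

\begin{proposition}\label{prop_super}
Theorem~\ref{thm_lower} holds if $\ln n\ll\ln(1/\delta)\ll k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Any sequence of counterexamples has a subsequence to which one of the two propositions applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_exp}]
For $\delta=n^{-\eta}$ the ratio $m_\delta/(k\ln(n/k))$ tends to a limit $c(\eta)$. If $0<\eta<E(c)$, then $c>c(\eta)$ and Theorem~\ref{thm_alg} applies.

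Conversely, suppose that $c\ge c(\eta)$. Then some $d$ with $cI(e^{-d})\ge1$ makes the inner maximum in $E(c)$ at least $\eta$. As $I$ is concave and $c\max I>1$, arbitrarily small changes of $d$ achieve $cI(e^{-d})>1$. Hence $E(c)\ge\eta$. So $\eta>E(c)$ implies $c<c(\eta)$, and Theorem~\ref{thm_lower} applies.
\end{proof}

\section{Analysis of the spatially coupled algorithm}\label{sec_rank}

\subsection{Proof of Proposition~\ref{prop_exp}}
Suppose that a set $D$ of size $1\le j\le\eps_0k$ violates expansion, and pick $X\subseteq\Ex_\zeta(D)$ of size $\lceil j/4\rceil$. Expose the at most $2j\Delta$ draws of $D\cup X$ one at a time. At least $\zeta\Delta j/4$ of them share their test with another one. So at least $\zeta\Delta j/8$ of them hit a test drawn earlier. Each draw does this with conditional probability at most $C'\eps_0$, for a constant $C'$. The union bound over $D$, $X$ and the offending draws gives
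\[\sum_{j\ge1}\left(n^2\,4^\Delta(C'\eps_0)^{\zeta\Delta/8}\right)^j.\]
Since $\Delta=\Omega(\ln n)$, this is at most $e^{-C\Delta}$ for small $\eps_0$.\qed

\subsection{Proof of Proposition~\ref{prop_sep}}
Let $\Lambda=T(\lambda)+\gamma\Delta$, $\bar\lambda=\max\{\lambda,1-\lambda\}$ and $X=\min_{v\in S}L_v(S)$. For an integer $t$, the event $\cT\cap\{t-1<X\le t\}$ lies in $\cG$. We apply Markov's inequality to the infected individuals, and then conditionally on $\cG$ to the healthy ones. The probability that this event occurs and separation fails is at most
\[\min\{1,ke^{-\Lambda+\lambda t}\}\cdot\min\{1,ne^{-\Lambda-(1-\lambda)(t-1-2\gamma\Delta)}\}.\]
Use $\min\{1,z\}\le z^r$, with $r=(1-\lambda)/\bar\lambda$ in the first factor and $r=\lambda/\bar\lambda$ in the second. Then $t$ cancels, and we obtain
\[\exp\left(\frac{(1-\lambda)\ln k+\lambda\ln n-\Lambda+\lambda(1-\lambda)(1+2\gamma\Delta)}{\bar\lambda}\right)\le\delta\,e^{1/4-\gamma\Delta/2}.\]
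Finally, sum over the $O(\Delta)$ possible values of $t$.\qed

\subsection{Proof of Proposition~\ref{prop_first}}
Let $\cG$ be generated by the draws of the infected individuals and all the bits $\vY_a^0,\vY_a^1$. Write $\langle f\rangle_j$ for the average of a function $f$ over $F[j]$. We use two observations repeatedly.
\begin{description}
\item[O1] Let $S'\subseteq S$. Let $f(a)$ be a bounded function of $\vY_a^0$, $\vY_a^1$ and the indicators that $a$ meets $S'$ and $S$. Then $\langle f\rangle_j$ is within $\xi$ of its mean with probability $1-e^{-\Omega(k\Delta)}$. This is McDiarmid's inequality.
\item[O2] For a fixed bounded $f$ and $x\in V[i]$,
\[\ex\exp\sum_{a\in\partial x}f(a)\le\prod_{j=i}^{i+s-1}\big(\langle e^f\rangle_j+o(1)\big)^{\Delta/s},\qquad\ex\sum_{a\in\partial x}f(a)=\frac\Delta s\sum_{j=i}^{i+s-1}\langle f\rangle_j+o(\Delta).\]
Indeed, each successive draw of $x$ repeats an earlier one with probability $O(1/k)$.
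\end{description}
To compute the means in O1, note that $S$ is balanced. So a test avoids the infected members of compartments of total load $\kappa$ with probability $e^{-\kappa}+O(\xi)$, independently for disjoint sets of compartments.

The following lemma will be used again in Section~\ref{sec_inner}.

\begin{lemma}\label{lem_dev}
Fix $i$, and let $S'$ be either $S\cap(V[1]\cup\dots\cup V[i-1])$ or $S$. Let $\kappa_j$ and $\nu_j$ be the loads on $F[j]$ that correspond to $S'$ and $S\setminus S'$. Suppose that the weights $\omega_j$ used on $F[j]$ and a constant $J$ satisfy
\[\ex_{Q_{\nu_j}}e^{\omega_j}\le1,\qquad\frac1s\sum_{j=i}^{i+s-1}e^{-\kappa_j}\ex_{P_1}\omega_j\ge J-\gamma,\qquad(J-7\gamma)\Delta\ge\ln(n/k).\]
Call $x\in V[i]$ \emph{deviant} if $x\in S$ and $L_x(S')<(J-3\gamma)\Delta$, or if $x\notin S$ and $L_x(S')>(J-5\gamma)\Delta$. For any fixed $\eps_2>0$, with probability $1-e^{-\Omega(k\Delta)}$ there are at most $\eps_2k$ deviants.
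\end{lemma}
\begin{proof}
A healthy $x$ has score $\sum_{a\in\partial x}f(a)$, where $f(a)=\one\{\partial a\cap S'=\emptyset\}\omega_j(\vY_a)$ for $a\in F[j]$. By O1 we may assume that $\langle e^f\rangle_j\le1+O(\xi)$ for all $j$. Given $\cG$, the healthy scores are independent. By O2 and Markov's inequality, each healthy $x$ is deviant with probability at most $e^{-(J-6\gamma)\Delta}\le(k/n)e^{-\gamma\Delta}$. By \eqref{eq_tail}, fewer than $\eps_2k/2$ of them are deviant, with the required probability.

Now consider the infected members of $V[i]$. Suppose first that $S'$ is the part of $S$ before $V[i]$. Their scores then have the same form, with $\vY_a^1$ in place of $\vY_a$. Condition on these bits and on the draws of $S'$. The scores become independent, and by O1 and O2 we may assume that their means are at least $(J-2\gamma)\Delta$. By McDiarmid's inequality each is deviant with probability $e^{-\Omega(\Delta)}$, and \eqref{eq_tail} applies again.

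Suppose instead that $S'=S$. Fix $X\subseteq S\cap V[i]$ of size $\lceil\eps_2k/2\rceil$. The sum $\sum_{x\in X}L_x(S)$ has mean at least $(J-2\gamma)\Delta|X|$, and each test contributes to at most one of its terms. By McDiarmid's inequality, all of $X$ is deviant with probability $e^{-\Omega(k\Delta)}$. There are only $e^{O(k)}$ choices of $X$.
\end{proof}

To prove the proposition, let $\zeta=\gamma/\max_{i,j}\|\omega_{ij}\|$. Decreasing $\eps_1$ if necessary, we may assume by Proposition~\ref{prop_exp} that $\Gsc$ is a $(\zeta,\eps_1k)$-expander. By \eqref{eq_load} and Lemma~\ref{lem_calc}(i), Lemma~\ref{lem_dev} applies with $J=J_s$. So we may also assume that each compartment has at most $2^{-\ell}\eps_1k$ deviants.

Let $D_i$ be the set of misdiagnosed individuals in $V[1]\cup\dots\cup V[i]$. By \eqref{eq_lip}, a misdiagnosed $x\in V[i]$ is deviant or lies in $\Ex_\zeta(D_{i-1})$. Induction on $i$ now gives $|D_i|\le\frac54|D_{i-1}|+2^{-\ell}\eps_1k\le(2^i-1)2^{-\ell}\eps_1k$.\qed

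\subsection{Proof of Proposition~\ref{prop_mgf}}
Write $g=g(e^{-d},\lambda)$. Choose $\beta'\in(\beta(\lambda),1)$ with $1-e^{-d}+e^{-d}\beta'\le e^{-g+\gamma}$, and take $\omega$ from Fact~\ref{fact_w}(ii). Let
\[f_1(a)=-\lambda\one\{\partial a\cap S=\emptyset\}\omega(\vY_a^1),\qquad f_0(a)=(1-\lambda)\one\{\partial a\cap S=\emptyset\}\omega(\vY_a^0).\]
Let $\cT\in\cG$ be the event that all the averages $\langle e^{f_0}\rangle_j$ and $\langle e^{f_1}\rangle_j$ are at most $e^{-g+3\gamma/2}$. Every $F[j]$ has total load at most $d$. So O1 gives $\pr[\cT]=1-e^{-\Omega(k\Delta)}$ for small $\xi$.

For a healthy $w$ the required bound is O2 applied to $f_0$. For $v\in S$, define $f_1^v$ like $f_1$ but with $S\setminus\{v\}$ in place of $S$. Then $-\lambda L_v(S)=\sum_{a\in\partial v}f_1^v(a)$, and $f_1^v$ is independent of the draws of $v$. It differs from $f_1$ on at most $\Delta$ tests. So $\cT$ implies that $\langle e^{f_1^v}\rangle_j\le e^{-g+3\gamma/2}+o(1)$ for all $j$. Apply O2 on this larger event.\qed

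\section{Analysis of the robust algorithm}

\subsection{Proof of Proposition~\ref{prop_inner}}\label{sec_inner}
In this subsection asymptotics refer to $N\to\infty$, and $m_0=\lceil K\Delta_0/d\rceil$ is the number of tests. Lemma~\ref{lem_calc}(i) gives $e^{-d}\KL{P_1}{P_0}\ge I/d$. So Fact~\ref{fact_w}(i) provides a weight $\omega_0$ with $\ex_{P_0}e^{\omega_0}\le1$ and $e^{-d}\ex_{P_1}\omega_0\ge I/d-\gamma$. All scores in this subsection use $\omega_0$.

Let $\zeta=\gamma/(2\|\omega_0\|)$. By Proposition~\ref{prop_exp} there is $\eps_1\in(0,\pi/2)$ such that the inner design is a $(\zeta,4\eps_1K)$-expander with probability at least $1-1/(2N)$. Let $\xi$ be much smaller than $\eps_1$.

The decoder first finds a set $\tau_0$ of maximum likelihood among all sets of at most $(1+\xi)K$ cells. It then computes
\[\tau_{t+1}=\{x:L_x(\tau_t)\ge(I/d-4\gamma)\Delta_0\}\]
and outputs $\tau_K$.

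\begin{lemma}\label{lem_ml}
With probability $1-e^{-\Omega(K\Delta_0)}$ we have $|\tau_0\triangle S_0|\le4\eps_1K$ for every correction.
\end{lemma}
\begin{proof}
Consider the ratio of the likelihood of a set $\tau$ to that of $S_0$. A test on which the two sets have the same actual result contributes a factor of one. Any other test contributes a factor above one if it displays the wrong result, and below one otherwise. Hence a correction cannot increase the ratio.

It therefore suffices to prove the following for the uncorrected results: no $\tau$ with $|\tau|\le(1+\xi)K$ and $|\tau\cap S_0|\le(1-\eps_1)K$ is at least as likely as $S_0$.

Fix $S'\subseteq S_0$ of size $(1-\alpha)K$, where $\alpha\ge\eps_1$. Let $F'$ be the set of tests that avoid $S'$, and let $z$ be the number of them that display $1$. Let $\mathcal L(\tau)$ be the likelihood of the results on $F'$ if the occupied set were $\tau$. If $\tau\cap S_0=S'$, then $\tau$ and $S_0$ have the same actual results outside $F'$.

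We apply O1 and a union bound over $S'$. We may then assume, up to errors of $O(\xi)$, that $|F'|/m_0=e^{-(1-\alpha)d}$, that a fraction $e^{-\alpha d}$ of $F'$ is actually negative, and that the displayed results on $F'$ occur in the proportions given by $\vp$. Transitions of probability zero do not occur at all. Stirling's formula and Lemma~\ref{lem_calc}(i) give
\begin{equation}\label{eq_info}
\ln\left(\mathcal L(S_0)\binom{|F'|}z\right)\ge m_0\left(e^{-(1-\alpha)d}I(e^{-\alpha d})-\xi'\right)\ge m_0(\alpha I-\xi'),
\end{equation}
where $\xi'\to0$ as $\xi\to0$.

Now condition on $\cG$ and fix a set $X$ of unoccupied cells. The law of the set of tests in $F'$ that $X$ hits is invariant under permutations of $F'$. Thus $\ex[\mathcal L(S'\cup X)\mid\cG]$ is the probability of the observed vector under a permutation-invariant law on $\{0,1\}^{F'}$. It is therefore at most $\binom{|F'|}z^{-1}$. By Markov's inequality and \eqref{eq_info},
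\[\pr[\mathcal L(S'\cup X)\ge\mathcal L(S_0)\mid\cG]\le e^{-m_0(\alpha I-\xi')}.\]
There are at most $(N+1)^{(\alpha+\xi)K}$ admissible sets $X$, while $m_0I\ge K\ln N+7\gamma K\Delta_0$. So the union bound over $S'$ and $X$ gives
\[\exp\big(-7\gamma\eps_1K\Delta_0+O((\xi+\xi')K\Delta_0)+O(K)\big),\]
which suffices for small $\xi$.
\end{proof}

Apply Lemma~\ref{lem_dev} to the uncorrected results, with $s=1$, $S'=S_0$ and $J=I/d$. With probability $1-e^{-\Omega(K\Delta_0)}$ the set $U_0$ of deviants has size at most $\eps_1K$. Corrections create no new deviants. This event, expansion and the conclusion of Lemma~\ref{lem_ml} hold together with probability at least $1-1/N$. Assume that they do.

Let $U_{t+1}=U_0\cup\Ex_\zeta(U_t)$. These sets increase, and by expansion their sizes stay below $2\eps_1K$. Their union $U$ satisfies $\Ex_\zeta(U)\subseteq U$ and $|U|\le\pi K$, and it does not depend on the correction.

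Fix any correction, and let $D_t=(\tau_t\triangle S_0)\setminus U$. A cell $x\notin U\cup\Ex_\zeta(D_t)$ is not deviant and lies outside $\Ex_{2\zeta}(\tau_t\triangle S_0)$. By \eqref{eq_lip} it is classified correctly in $\tau_{t+1}$. Hence $D_{t+1}\subseteq\Ex_\zeta(D_t)$. Since $|D_0|\le4\eps_1K$, we obtain $|D_{t+1}|\le|D_t|/4$ for all $t$, and so $D_K=\emptyset$.\qed

\subsection{Proof of Proposition~\ref{prop_outer}}
The number of infected individuals in a bucket is binomial with mean $K-o(1)$. If there are at most $2K$ of them, then each lands in an already occupied cell with probability at most $2K/N$. So for every $\xi>0$ there is $c>0$, independent of $N$, such that the occupied set $S_0$ of a bucket satisfies
\begin{equation}\label{eq_occ}
\pr\big[\,\big||S_0|-K\big|>\xi K\big]\le e^{-cK}.
\end{equation}
This remains true given the cell of any one individual. Note that $e^{-cK}$ decays faster than any power of $N$.

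Let $\cG$ be generated by the inner designs, the noise bits and the cells of the infected individuals. Suppose that we assign to each bucket a bounded quantity, determined by its inner design, its noise bits and its occupied set. Moving one infected individual affects at most two buckets of a layer. So McDiarmid's inequality and a union bound over the $R=o(k)$ layers yield the following.
\begin{description}
\item[O3] With probability $1-e^{-\Omega(k)}$, in every layer the average of this quantity over the buckets is within any given constant of its mean.
\end{description}

\emph{Proof of (i).} In each bucket let $U$ be the set from Proposition~\ref{prop_inner}. If its hypothesis or conclusion fails, let $U$ consist of all cells. Call the cells of $S_0\setminus U$ \emph{certain} and those of $S_0\cup U$ \emph{possible}. Whatever the correction, all certain cells are output, and only possible cells are.

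By \eqref{eq_occ} and Proposition~\ref{prop_inner}, a bucket has in expectation at most $3K$ possible cells and at least $(1-3\pi)K$ certain ones. By O3 we may assume that every layer has at most $4KB$ possible cells and at least $(1-4\pi)k$ certain ones.

For large $N$ we have $\ln N\ge(I/d-8\gamma)\Delta_0$ and $\ln(8K)\le\gamma\Delta_0/2$. So, given $\cG$, a healthy individual picks a possible cell in at least $(1-\gamma')R$ layers with probability at most
\[2^R(4K/N)^{(1-\gamma')R}\le e^{\gamma\Delta/2-(I/d-9\gamma)\Delta}\le(k/n)e^{-\gamma\Delta/2}.\]
These events are conditionally independent. By \eqref{eq_tail}, fewer than $\eps_1k/2$ of them occur, with probability $1-e^{-\Omega(k)}$.

In each layer at most $4\pi k$ infected individuals lie outside the certain cells. Given their number they form a uniformly random subset of $S$, and the layers are independent. An infected individual missed by Step~2 belongs to more than $\gamma'R$ of these subsets. The probability that there are $j=\lceil\eps_1k/2\rceil$ such individuals is at most
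\[2^k\,2^{Rj}(4\pi)^{\gamma'Rj}\le2^{k-Rj}=e^{-\Omega(k)},\]
because $R\to\infty$.

\emph{Proof of (ii).} Consider the contribution $L$ of one layer to $L_x(S)$. If the cell of $x$ contains an infected individual other than $x$, then $L=0$. This has probability at most $K/N$. Otherwise $L$ is the score of that cell in the inner design, relative to $S_0$.

Let $\vartheta=\ex e^{-\lambda L}$ if $x\in S$, and $\vartheta=\ex e^{(1-\lambda)L}$ if $x\notin S$. We apply Proposition~\ref{prop_mgf} to the inner design. Its exceptional event and that of \eqref{eq_occ} are rarer than any power of $N$, whereas $|L|\le\|\omega\|\Delta_0=O(\ln N)$. Hence, for large $N$,
\[\vartheta\le e^{-(g-2\gamma)\Delta_0}+2K/N\le\tfrac12\exp\big(-(\min\{g,I/d\}-9\gamma)\Delta_0\big).\]
For infected $x$ the claim follows because the layers are independent. For healthy $x$, the value $\ex[e^{(1-\lambda)L}\mid\cG]$ is an average over the buckets that does not depend on $x$. Let $\cT$ be the event that in every layer it is at most twice the displayed bound. By O3 we have $\pr[\cT]=1-e^{-\Omega(k)}$. Multiplying over the layers completes the proof.\qed

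\section{Lower bound for arbitrary designs}\label{sec_lower}

\subsection{Independent infections}
Throughout this section, $\gamma=\eps/4$ and $q=(1-\gamma)k/n$. Given a design $G$ and $V'\subseteq V$, obtain $H$ by deleting all individuals outside $V'$ and then all empty tests. Let $\vS'$ contain each member of $V'$ independently with probability $q$, and let $\vY'$ be the results that $H$ displays for $\vS'$. Let $\cF$ be the event that exchanging some $v\in\vS'$ for some $w\in V'\setminus\vS'$ does not decrease the likelihood of $\vY'$.

Neighbourhoods now refer to $H$. A test $a$ is untainted for a given member with probability $u_a=(1-q)^{|\partial a|-1}$. In particular,
\begin{equation}\label{eq_size}
|\partial a|\le1+q^{-1}\ln(1/u_a).
\end{equation}

\begin{lemma}\label{lem_iid}
\begin{enumerate}
\item[(i)] We have $\err(G)\ge\pr[\cF]/3-e^{-\Omega(k)}$.
\item[(ii)] If $|V'|\sim n$, $m=O(k\ln n)$ and $\sum_aI(u_a)\le(1-2\gamma)k\ln(n/k)$, then $\err(G)\ge\gamma-o(1)$.
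\end{enumerate}
\end{lemma}
\begin{proof}
Write $\vS'=\vS^0\cap V'$, where $\vS^0$ contains each member of $V$ independently with probability $q$. Condition on $|\vS^0|\le k$, which has probability $1-e^{-\Omega(k)}$. Obtain $\vS$ by adding $k-|\vS^0|$ further individuals at random, and let $\vR=\vS\setminus\vS'$.

From $(\vR,\vY')$ one can simulate $\vY$: sample afresh the results of all tests that meet $\vR$ or were deleted. So $\err(G)$ is at least the least error probability of estimating $\vS'$ from $(\vR,\vY')$. By symmetry, given $\vR$ the set $\vS'$ is uniform among the subsets of $V'\setminus\vR$ of size $k-|\vR|$.

(i) On $\cF$, choose a witnessing pair $(v,w)$ as a function of $(\vS',\vY')$. Then $w\in\vR$ has conditional probability at most $k/(n-k)$. If $w\notin\vR$, then the true set has posterior probability at most $1/2$. Every estimator fails with at least half the probability of the latter event.

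(ii) The conditional entropy of $\vS'$ given $\vR$ is $(1-\gamma+o(1))k\ln(n/k)$. Test $a$ is actually negative with probability $u_a+o(1)$, and the noise is independent. So the mutual information of $\vS'$ and $\vY'$ given $\vR$ is at most $\sum_aI(u_a)+o(m)$. Now apply Fano's inequality.
\end{proof}

Let $A_x$ be the number of untainted tests of $x$. Let $A_x'$ be a sum of independent Bernoulli variables with means $u_a$, $a\in\partial x$, and put
\[\Lambda_x(\lambda)=\sum_{a\in\partial x}g(u_a,\lambda)=-\ln\ex\,\beta(\lambda)^{A_x'}.\]
The following comparison is a special case of a result in~\cite{DDR}.

\begin{lemma}\label{lem_cx}
We have $\ex f(A_x)\ge\ex f(A_x')$ for every convex $f$. In particular, $\pr[A_x\le t]\ge\pr[A_x'\le t]/(t+1)$ for every integer $t\ge0$.
\end{lemma}
\begin{proof}
Replace the indicators that make up $A_x$ by independent copies, one at a time. Let $X$ be the current indicator and $M$ the sum of the other terms. The replacement lowers the expectation by $\mathrm{Cov}(f(M+1)-f(M),X)$. Given the copies introduced so far, both arguments are decreasing functions of $\vS'$. So the covariance is non-negative by Harris' inequality. For the second claim take $f(z)=(t+1-z)_+$.
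\end{proof}

\subsection{Proof of Proposition~\ref{prop_poly}}
Here $m=O(k\ln n)$. With probability $1-n^{-\omega(1)}$, all tests with more than $(n/k)\ln^2n$ members are actually positive. Their results can therefore be simulated, and deleting them changes $\err(G)$ by $n^{-\omega(1)}$. We assume that there are no such tests, and prove that $\err(G)\ge\delta n^{\Omega(1)}$.

Let $V'$ be the set of individuals of degree at most $\ln^4n$. Counting edges shows that $|V'|\sim n$. By Lemma~\ref{lem_iid}(ii) we may assume that $\sum_aI(u_a)>(1-2\gamma)k\ln(n/k)$.

Let $\bar u$ be the average of the $u_a$. As $I$ is concave, we have $k\ln(n/k)/I(\bar u)\le m/(1-2\gamma)<m_\delta$. So the definition \eqref{eq_m} forces $\psi(\bar u)\le k/m_\delta$, and Lemma~\ref{lem_calc}(ii) gives $\sum_a\psi(u_a)\le(1-\eps)k$. By \eqref{eq_size},
\[\sum_{x\in V'}\sum_{a\in\partial x}\rho(u_a)\le q^{-1}\sum_a\psi(u_a)+O(m)\le(1-2\gamma)n.\]
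Hence the inner sum is at most $1-\gamma$ for $\Omega(n)$ individuals $x$. Since $T\ge\ln k$, each of them satisfies
\begin{equation}\label{eq_weak}
\Lambda_x(\lambda)\le T(\lambda)-\gamma\ln k\qquad\text{for all }\lambda\in[0,1].
\end{equation}

We say that $x$ has \emph{type} $(A,Z)$ if it has $A$ untainted tests and $Z$ of them display $1$.

\begin{lemma}\label{lem_type}
If $x$ satisfies \eqref{eq_weak}, then there are integers $0\le Z\le A=O(\ln n)$ and $\alpha\in[0,1]$ with the following property. With $r_x=\pr[A_x=A]$ and $\pi_i=\pr[\mathrm{Bin}(A,p_{i1})=Z]$,
\[\pr[A_x\le A]=O(r_x\ln n),\qquad kr_x\pi_1\ge\delta^\alpha k^{\gamma-o(1)},\qquad nr_x\pi_0\ge\delta^{1-\alpha}k^{\gamma-o(1)}.\]
The error terms are uniform in $x$.
\end{lemma}
\begin{proof}
We have $T=\max_{0\le\alpha\le1}T_\alpha$, where $T_\alpha(\lambda)=(1-\lambda)\ln(k/\delta^\alpha)+\lambda\ln(n/\delta^{1-\alpha})$. The function $\Lambda=\Lambda_x$ is smooth and concave. By the minimax theorem, some $\alpha$ satisfies $\Lambda-T_\alpha\le-\gamma\ln k$ on $[0,1]$. Let $\lambda$ maximise $\Lambda-T_\alpha$. The tangent to $\Lambda-T_\alpha$ at $\lambda$ obeys the same bound on $[0,1]$, even if $\lambda$ is an endpoint. Evaluating it at $0$ and $1$, we get
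\begin{equation}\label{eq_tan}
\Lambda(\lambda)-\lambda\Lambda'(\lambda)\le\ln\frac{k^{1-\gamma}}{\delta^\alpha},\qquad\Lambda(\lambda)+(1-\lambda)\Lambda'(\lambda)\le\ln\frac{nk^{-\gamma}}{\delta^{1-\alpha}}.
\end{equation}

Write $\beta=\beta(\lambda)$, and tilt the law of $A_x'$ by $\beta^{A_x'}$. The tilted variable is a sum of independent Bernoulli variables, with mean
\[\mu=\sum_{a\in\partial x}\frac{u_a\beta}{1-u_a+u_a\beta}\le\sum_{a\in\partial x}u_a\le\frac{\Lambda(1/2)}{1-\beta(1/2)}=O(\ln n).\]
By Chebyshev's inequality it lies within $\ln^{2/3}n$ of $\mu$ with probability at least $1/2$. Let $t=\lfloor\mu+\ln^{2/3}n\rfloor$. Undoing the tilt gives $\pr[A_x'\le t]\ge e^{-\Lambda(\lambda)}\beta^{-\mu}n^{-o(1)}$.

Let $A$ be the most likely value of $A_x$ in $\{0,\dots,t\}$. This gives the first claim, and by Lemma~\ref{lem_cx},
\[r_x\ge e^{-\Lambda(\lambda)}\beta^{-\mu}n^{-o(1)}.\]

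Let $z=p_{01}^\lambda p_{11}^{1-\lambda}/\beta$, or $z=0$ if $p_{01}=0$, and put $Z=\lfloor zA\rfloor$. With $\sigma=-(\ln\beta)'(\lambda)$, direct calculation gives
\[\Lambda'(\lambda)=\mu\sigma,\qquad\KL z{p_{11}}=-\ln\beta-\lambda\sigma,\qquad\KL z{p_{01}}=-\ln\beta+(1-\lambda)\sigma.\]
These divergences are bounded, and $A\le\mu+o(\ln n)$. So Stirling's formula yields $\pi_i\ge e^{-\mu\KL z{p_{i1}}}n^{-o(1)}$. (If $p_{i1}\in\{0,1\}$, then $z=p_{i1}$ and $\pi_i=1$.) Multiply by the bound on $r_x$ and use \eqref{eq_tan}.
\end{proof}

There are $O(\ln^3n)$ possibilities for $(A,Z,\lfloor\log_2r_x\rfloor)$. So there is a set $U$ of $n^{1-o(1)}$ individuals that share $(A,Z)$ and whose $r_x$ agree up to a factor of two. Let $\cA$ and $\cB$ be the sets of infected and of healthy members of $U$ that have type $(A,Z)$. The variable $A_x$ is independent of the status of $x$. Hence, for some $\alpha\in[0,1]$,
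\begin{equation}\label{eq_mu}
\mu_1=\ex|\cA|=q\pi_1\sum_{x\in U}r_x\ge\delta^\alpha k^{\gamma/2},\qquad\mu_0=\ex|\cB|=(1-q)\pi_0\sum_{x\in U}r_x\ge\delta^{1-\alpha}k^{\gamma/2}.
\end{equation}
In particular, $\mu_0,\mu_1\ge n^{-C}$.

Let $\Gamma(x)$ consist of $x$ and all individuals that share a test with it. Then $|\Gamma(x)|\le2(n/k)\ln^6n$. Let $\cD$ be the event that every $\Gamma(x)$ contains at most $D=\ln^7n$ infected individuals. By \eqref{eq_tail}, $\pr[\cD]=1-n^{-\omega(1)}$.

We first show that $\cA$ is hardly ever much larger than expected.

\begin{lemma}\label{lem_few}
There is $M=n^{o(1)}\max\{1,\mu_1\}$ such that $\pr[|\cA|>M]=n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Let $\mu'=q\pi_1\sum_{x\in U}\pr[A_x\le A]=O(\mu_1\ln n)$. Put $j=\lceil e^2\mu'+\ln^2n\rceil$ and $M=jD^2$. On $\cD$, each set $\Gamma(v)\cap\vS'$ with $v\in\vS'$ meets at most $D^2$ such sets. So if $|\cA|>M$, we can greedily select $v_1,\dots,v_j\in\cA$ for which these sets are pairwise disjoint.

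Fix $v_1,\dots,v_j$. The set $\Gamma(v_i)\cap\vS'$ forces the increasing event $\{v_i\in\vS',A_{v_i}\le A\}$, so the BK inequality applies. Moreover, distinct infected individuals have disjoint sets of untainted tests. Given $\vS'$, the displayed results are therefore as required with probability $\pi_1^j$. Summing over $\{v_1,\dots,v_j\}$, we obtain $\pr[\cD,|\cA|>M]\le(\mu')^j/j!\le e^{-j}$.
\end{proof}

The set $\cB$ need not obey such a bound, since many healthy individuals may have nearly the same tests. However, clustering of $\cB$ works in our favour. We only have to rule out that its members repel each other.

\begin{lemma}\label{lem_two}
We have $\ex[|\cB|\one\{|\cB|\ge2\}]\ge\mu_0\min\{1,\mu_0\}/3$.
\end{lemma}
\begin{proof}
The left side equals $\mu_0-\pr[|\cB|=1]$. So we may assume that $\pr[\cB\ne\emptyset]\ge\mu_0/2$.

Take an independent second copy of the infections and noise bits, with corresponding set $\tilde\cB$. For $v\in U$ form a hybrid of the two. It uses the second copy for the infections in $\Gamma(v)$ and the noise bits on $\partial v$, and the first copy elsewhere. Its set $\cB^v$ has the law of $\cB$, and $v\in\cB^v$ if and only if $v\in\tilde\cB$.

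Call $(v,w)\in\tilde\cB\times\cB$ a \emph{conflict} if $w\in\Gamma(v)$, or if $\Gamma(v)\cap\Gamma(w)$ contains an individual who is infected in either copy. If $(v,w)\in\tilde\cB\times\cB$ is not a conflict, then the hybrid agrees with the first copy on $\Gamma(w)$ and on $\partial w$. So $v$ and $w$ are distinct members of $\cB^v$. Therefore
\[\ex[|\cB|\one\{|\cB|\ge2\}]=\sum_{v\in U}\pr[v\in\cB^v,\,|\cB^v|\ge2]\ge\mu_0\pr[\cB\ne\emptyset]-\ex[\#\text{conflicts}].\]

To count conflicts, condition on a first copy that satisfies $\cD$, and let $w\in\cB$. At most $2(D+1)(n/k)\ln^6n$ individuals $v$ lie in $\Gamma(w)$ or in $\Gamma(y)$ for an infected $y\in\Gamma(w)$. Each of them belongs to $\tilde\cB$ with probability at most $2\mu_0/|U|$. Conflicts caused by infections in the second copy are counted symmetrically. Hence
\[\ex[\#\text{conflicts}]\le\mu_0^2\,n^{o(1)}/k+n^{-\omega(1)}=o(\mu_0^2).\qedhere\]
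\end{proof}

We now compare configurations that differ by one infection. Write $\cB(S,y)$ for the value of $\cB$ when the infected set is $S$ and the results are $y$. The type of $v$ does not depend on the status of $v$. So for $v\in\cB(S,y)$ we have
\begin{equation}\label{eq_ratio}
\pr[\vS'=S\cup\{v\},\vY'=y]=\frac{q\pi_1}{(1-q)\pi_0}\pr[\vS'=S,\vY'=y]=\frac{\mu_1}{\mu_0}\pr[\vS'=S,\vY'=y].
\end{equation}
Let $X$ count the $v\in\cA$ with $|\cB(\vS'\setminus\{v\},\vY')|\ge2$. Such a $v$ itself belongs to this set. By \eqref{eq_ratio}, exchanging $v$ for another member leaves the likelihood unchanged. Thus $X>0$ implies $\cF$.

Summing \eqref{eq_ratio} over $S$, $y$ and $v$, and using Lemma~\ref{lem_two}, we find
\[\ex X=\frac{\mu_1}{\mu_0}\,\ex[|\cB|\one\{|\cB|\ge2\}]\ge\mu_1\min\{1,\mu_0\}/3.\]
As $X\le|\cA|\le n$, Lemma~\ref{lem_few} and \eqref{eq_mu} give
\[\pr[\cF]\ge\frac{\ex X-n^{-\omega(1)}}M\ge n^{-o(1)}\min\{1,\mu_1\}\min\{1,\mu_0\}\ge\delta\,n^{-o(1)}\min\{\delta^{-1/2},k^{\gamma/2}\}.\]
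The last step uses $\max\{\alpha,1-\alpha\}\ge1/2$. The right side is $\delta n^{\Omega(1)}$, and Lemma~\ref{lem_iid}(i) completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop_super}}
Recall that $\beta(1/2)=e^{-b}$. Write $P(y\mid S)$ for the probability of the results $y$ given the infected set $S$.

\begin{lemma}\label{lem_pair}
Let $t\ge0$ be an integer. Suppose that at most $t$ tests meet $S_1$ but not $S_2$, and at most $t$ tests meet $S_2$ but not $S_1$. Then
\[\sum_y\min\{P(y\mid S_1),P(y\mid S_2)\}\ge e^{-2bt}/(t+1).\]
\end{lemma}
\begin{proof}
Adding tests can only decrease the sum. So we may assume that both groups have exactly $t$ tests. Let $\pi_i(z)=\pr[\mathrm{Bin}(t,p_{i1})=z]$. The two likelihoods agree whenever both groups display equally many ones. By the Cauchy--Schwarz inequality, the sum is therefore at least
\[\sum_z\pi_0(z)\pi_1(z)\ge\frac1{t+1}\Big(\sum_z\sqrt{\pi_0(z)\pi_1(z)}\Big)^2=\frac{e^{-2bt}}{t+1}.\qedhere\]
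\end{proof}

Take $V'=V$ and write $\Lambda_x=\Lambda_x(1/2)$. By \eqref{eq_size} and \eqref{eq_mid},
\[\sum_x\Lambda_x\le m\phi/q+O(m)\le\tfrac12(1-2\gamma)n\ln(1/\delta).\]
So $\Omega(n)$ individuals satisfy $\Lambda_x\le\frac12(1-\gamma)\ln(1/\delta)$. For each of them Lemma~\ref{lem_cx} gives $\ex e^{-bA_x}\ge e^{-\Lambda_x}$. Hence some integer $t_x$ satisfies
\[\pr[A_x=t_x]\,e^{-bt_x}\ge e^{-\Lambda_x}/(m+1).\]
This forces $t_x=o(k)$. So two of these individuals, say $v$ and $w$, have the same value $t$.

Let $S=\vS'\setminus\{v,w\}$. Let $\hat A_v$ count the tests that contain $v$ and avoid $S\cup\{w\}$, and define $\hat A_w$ symmetrically. Both are decreasing functions of $S$, and $\hat A_v\le A_v$, $\hat A_w\le A_w$. By Harris' inequality, both are at most $t$ with probability at least $\pr[A_v=t]\pr[A_w=t]$.

Condition on such an $S$. Then $\vS'$ equals each of $S\cup\{v\}$ and $S\cup\{w\}$ with probability $q(1-q)$, and $\cF$ occurs if the other one is at least as likely. Lemma~\ref{lem_pair} yields
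\[\pr[\cF]\ge q(1-q)\,e^{-\Lambda_v-\Lambda_w}(m+1)^{-3}\ge n^{-O(1)}\delta^{1-\gamma}.\]
Since $\ln n\ll\ln(1/\delta)\ll k$, Lemma~\ref{lem_iid}(i) gives $\err(G)>\delta$.\qed

\section{Proof of Theorem~\ref{thm_tiny}}\label{sec_tiny}

\subsection{The algorithm}
In this range we can afford a design in which no infected set taints too many tests of any individual. Take $\Gsc$ with $d=s=1$ and $\Delta=\lfloor(1+\eps)m_\delta'/k\rfloor$, so that $m=k\Delta$ and $\Delta\gg k\ln n$. Let $\gamma>0$ be small. Take $\omega$ from Fact~\ref{fact_w}(ii) with $\lambda=1/2$ and $\beta'=e^{-b+\gamma}$.

Call the design \emph{regular} if, for every $k$-set $S$ and every $x$, at least $(1/e-\gamma)\Delta$ tests of $x$ avoid $S\setminus\{x\}$. Fix $S$ and $x$. By McDiarmid's inequality, with probability $1-e^{-\Omega(k\Delta)}$ a fraction of at least $1/e-\gamma/3$ of all tests avoids $S\setminus\{x\}$. By O2 and a second application of the inequality, the condition then fails with probability $e^{-\Omega(\Delta)}$. There are at most $n^{k+1}$ pairs $(S,x)$, so $\Gsc$ is regular with probability $1-o(1)$.

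Fix a regular design and an infected set $S$, and let $v\in S$ and $w\notin S$. The untainted tests of $v$ are actually positive, and those of $w$ are actually negative. So their scores are independent. By Markov's inequality for $e^{(L_w(S)-L_v(S))/2}$ and a union bound, $\gamma$-separation fails with probability at most
\[n^2\exp\big(\gamma\Delta-2(b-\gamma)(1/e-\gamma)\Delta\big).\]
This is $o(\delta)$ for small $\gamma$.

Every $k$-set is balanced, and $(J_1-7\gamma)\Delta\ge\ln(n/k)$. So Propositions~\ref{prop_exp} and~\ref{prop_first} and Lemma~\ref{lem_clean} apply. They show that the probability that $\Gsc$ is regular and \RANK\ fails is $o(\delta)$. Hence some regular design has the required property.

\subsection{The lower bound}
Let $S$ be a uniformly random set of size $k-1$, and let $A_x$ count the tests of $x$ that avoid $S$. Then
\[\ex\sum_{x\notin S}A_x\le\sum_a|\partial a|\,e^{-|\partial a|(k-1)/n}\le\frac{mn}{e(k-1)}.\]
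So there are a set $S$ and two individuals $v,w\notin S$ with
\[A_v,A_w\le t=\left\lfloor\frac{mn}{e(k-1)(n-k)}\right\rfloor\le(1-\eps+o(1))\frac{\ln(1/\delta)}{2b}.\]
Apply Lemma~\ref{lem_pair} to $S\cup\{v\}$ and $S\cup\{w\}$, each of which has prior probability at least $n^{-k}$. We obtain $\err(G)\ge n^{-k}e^{-2bt}/(t+1)\ge\delta^{1-\eps+o(1)}>\delta$.\qed

\appendix

\section{Proof of Lemma~\ref{lem_calc}}\label{app_calc}

\emph{(i)} For $\nu<\nu'$ we have $Q_{\nu'}=e^{\nu-\nu'}Q_\nu+(1-e^{\nu-\nu'})P_1$. So the monotonicity follows from the convexity of the divergence. Moreover,
\[e^\nu I(e^{-\nu})=\min_Q\{\KL{P_0}Q+(e^\nu-1)\KL{P_1}Q\},\]
with minimiser $Q_\nu$. The left side thus has derivative $e^\nu\KL{P_1}{Q_\nu}$ for $\nu>0$, and it vanishes at $\nu=0$.

\emph{(ii)} Fix $u_0\in(0,1)$. It suffices to find a concave majorant of $\psi$ that touches it at $u_0$. The function $c(\lambda)=-\ln\beta(\lambda)$ is concave, $T$ is convex, and
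\begin{equation}\label{eq_var}
g(u,\lambda)=\min_{0\le y\le1}\{\KL yu+yc(\lambda)\}.
\end{equation}
By the minimax theorem, some $y_0$ satisfies $\KL{y_0}{u_0}+y_0c(\lambda)\le\rho(u_0)T(\lambda)$ for all $\lambda$. At a $\lambda$ that attains $\rho(u_0)>0$, this $y_0$ must be the minimiser in \eqref{eq_var}. Hence $0<y_0<u_0$.

Let $c_0=\KL{y_0}{u_0}/y_0$, and let $y(u)$ be the unique solution in $(0,u)$ of $\KL yu=c_0y$. By \eqref{eq_var},
\[g(u,\lambda)\le y(u)(c_0+c(\lambda))\le\frac{y(u)}{y_0}\rho(u_0)T(\lambda).\]
So $\psi$ is at most a positive multiple of $f(u)=y(u)\ln(1/u)$, with equality at $u_0$. It remains to show that $f$ is concave.

Put $t=\ln\frac{1-y}{1-u}>0$ and $r(t)=(e^t-1)/t$. Implicit differentiation gives
\begin{equation}\label{eq_ode}
u\frac{dy}{du}=y\,r(t),\qquad u\frac{dt}{du}=r(t)-1+\frac{1-e^{-t}r(t)}{1-u}.
\end{equation}
Consequently $u^2f''/y=\Phi(u,t)$, where, with $r=r(t)$,
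\[\Phi(u,t)=\left[r^2-r+r'(t)\left(r-1+\frac{1-e^{-t}r}{1-u}\right)\right]\ln\frac1u-2r+1.\]
We have $r\ge1$, $r'\ge0$ and $e^{-t}r\le1$. Both $\ln(1/u)$ and $\ln(1/u)/(1-u)$ decrease in $u$, and so $\Phi(u,t)$ decreases in $u$ for fixed $t$. Since $y>0$, we have $u>1-e^{-t}$. Thus $\Phi(u,t)\le\Phi(1-e^{-t},t)$.

Now the pair $y=t=-\ln(1-u)$ also solves \eqref{eq_ode}. So $\Phi(1-e^{-t},t)$ has the sign of the second derivative of $\ln u\ln(1-u)$ at $u=1-e^{-t}$. This function is concave by Euler's identity
\[\ln u\ln(1-u)=\sum_{j\ge1}\frac{1-u^j-(1-u)^j}{j^2}.\]

\emph{(iii)} Part (i) gives
\begin{equation}\label{eq_sep}
I(e^{-d})\ge d\,\KL{P_1}{Q_d}.
\end{equation}
It also shows that $I(e^{-d})$ has derivative $\KL{P_1}{Q_d}-I(e^{-d})$ in $d$. Hence $I$ is non-decreasing on $(0,1/e]$. Exchanging the two inputs shows that it is non-increasing on $[1-1/e,1)$; this fact is known from~\cite{MR}.

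The function $g(u,\lambda)\ln(1/u)$ has the same monotonicity for every $\lambda$. On the first interval it is the product of the non-decreasing functions $u\ln(1/u)$ and $g/u$. On the second it is the product of $\ln u\ln(1-u)$ and $g/t$, where $t=-\ln(1-u)$. Both are non-increasing there, the latter because $g$ is a concave function of $t$ that vanishes at $0$. So $\psi$ has this monotonicity too.

\emph{(iv)} Let $u\in[1/e,1-1/e]$. Since $g$ is convex in $\beta$,
\begin{equation}\label{eq_g}
g(u,\lambda)\ln(1/u)\le(1-\beta(\lambda))\ln u\ln(1-u)\le(1-\beta(\lambda))\ln^22.
\end{equation}
Apply the standard bound $h(z)\le2\ln2\sqrt{z(1-z)}$ to the posterior of a uniform input. This gives $I(1/2)\ge(1-\beta(1/2))\ln2$. By concavity, $I(u)\ge(2/e)I(1/2)$. Hence
\[\frac{g(u,\lambda)\ln(1/u)}{I(u)}\le\frac{e\ln2}2\cdot\frac{1-\beta(\lambda)}{1-\beta(1/2)}.\]
As $1-\beta$ is concave and non-negative, the last fraction is at most $2$. On a symmetric channel it is at most $1$. Since $e\ln2<1.89$, this settles the general bound and the symmetric case.

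If $p_{10}=0$, then $g(e^{-d},\lambda)\le-\ln(1-e^{-d}p_{00})=\KL{P_1}{Q_d}$, and \eqref{eq_sep} gives $\chi=1$.

Finally, let $z=\max\{p_{01},p_{10}\}\le0.05$. Then $\beta(\lambda)\ge p_{01}+p_{10}\ge z$, and Fano's inequality gives $I(u)\ge h(1/e)-h(z)$. By \eqref{eq_g} it suffices that $h(z)+(1-z)\ln^22\le h(1/e)$. The left side increases on $[0,0.05]$ and is below $0.656$ at $z=0.05$, while $h(1/e)>0.657$.\qed

\section{Comparison with the threshold of Coja-Oghlan et al.}\label{app_spex}

In~\cite{spex} the threshold is $m_{\SPEX}=k\ln(n/k)\inf_{d>0}\max\{c_{\mathrm{ex},1}(d,\theta),c_{\mathrm{ex},2}(d)\}$, where $c_{\mathrm{ex},2}(d)=1/I(e^{-d})$. Let
\[f_i(y,z)=cd(1-\theta)\big(\KL y{e^{-d}}+y\KL z{p_{i1}}\big).\]
Then $c_{\mathrm{ex},1}(d,\theta)$ is the supremum of all $c$ for which some $y,z\in[0,1]$ satisfy $f_1<\theta$ and $f_0<1$; see \cite[Section~1.3 and Appendix~E]{spex}.

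In the variables $(y,yz)$ both functions are convex and continuous on the compact convex set where both are finite. On this set the minimum of $(1-\lambda)f_1+\lambda f_0$ equals $cd(1-\theta)g(e^{-d},\lambda)$. Indeed, minimising over $z$ produces $-\ln\beta(\lambda)$, and then \eqref{eq_var} applies. So the minimax theorem yields
\[c_{\mathrm{ex},1}(d,\theta)=\min_{0\le\lambda\le1}\frac{(1-\lambda)\theta+\lambda}{(1-\theta)\,d\,g(e^{-d},\lambda)}.\]
If $\ln(1/\delta)=o(\ln n)$, then $T(\lambda)\sim((1-\lambda)\theta+\lambda)\ln n$ uniformly in $\lambda$. Hence $m_\delta\sim m_{\SPEX}$.

\end{document}
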